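\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_2}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The optimal bond dimension for dequantizing quantum machine learning models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cost of replacing a quantum model by a classical tensor network is set by the bond dimension. Shin, Teo, and Jeong proved that a variational quantum machine learning (VQML) model with $N$ encoding gates is a matrix product state (MPS) model, whose bond dimension can be as large as $3^{\lfloor N/2\rfloor}\approx1.73^N$. We show that bond dimension $4(2^N/\epsilon)^{\log_63}$, which grows as $1.53^N$, suffices for mean squared error $\epsilon$ whenever the observable has norm at most one. This holds for every circuit, parameter setting, pre-processing, and data distribution, and a factor polynomial in $N$ makes the guarantee uniform over all inputs. At fixed accuracy the bound is optimal up to a constant, already for polynomial-size circuits with two encoding layers and for every ordering of the sites. The dependence on $\epsilon$ is optimal up to a logarithm down to $\epsilon=2^{-N/7}$. We also find the optimal bond dimension for parallel models, which is $\Theta(2^{N/2}/\epsilon)$, for tree tensor networks, and for deep circuits on a given number of qubits.
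\end{abstract}

\maketitle

\section{Introduction}

Variational quantum machine learning (VQML) feeds classical data into a parametrized quantum circuit and uses an expectation value as the prediction. To judge what such a model offers, one asks how large a classical model must be in order to produce the same functions. The Fourier expansion of VQML models~\cite{Schuld2021} and the classical surrogates built on it~\cite{Schreiber2023} gave a first answer, in terms of the number of frequencies.

Shin, Teo, and Jeong~\cite{Shin2024} recast the question in the language of tensor networks. Their Theorem~1 says that every VQML model is a matrix product state (MPS) model~\cite{Stoudenmire2016}, with one three-dimensional site for each of its $N$ encoding gates. Any tensor on these sites is an MPS of bond dimension at most $3^{\lfloor N/2\rfloor}$, and their numerical results show that VQML models reach this value. Measured by exact bond dimension, quantum models are therefore no simpler than arbitrary MPS models. Dequantization, however, only calls for an approximation.

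Later work carried the representation over to kernels~\cite{Shin2026,Sweke2025} and obtained small classical descriptions under additional assumptions. These include one-dimensional circuits of logarithmic depth and circuits with few non-Clifford gates~\cite{Masot2025}, small patches of the input space~\cite{Nair2026}, and averages over locally scrambling circuits~\cite{Angrisani2024}. For arbitrary circuits and data, we know of no earlier bound that grows more slowly than $3^{N/2}$.

In this work, we determine the correct rate. Put
\begin{equation}
\kappa=\log_63=0.6131\ldots
\end{equation}
Every VQML model is an MPS model of bond dimension $O((2^N/\epsilon)^\kappa)$ up to mean squared error $\epsilon$, and neither the exponent of $2^N$ nor that of $1/\epsilon$ can be lowered. The value of $\kappa$ reflects an asymmetry in time. The first $k$ encoding gates can pass on only $k$ bits, whereas the last $N-k$ gates can respond with any of $3^{N-k}$ frequencies, and $2^k=3^{N-k}$ at $k=\kappa N$. Parallel models lack this asymmetry, and their optimal bond dimension is $\Theta(2^{N/2}/\epsilon)$.

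The upper bound uses a Gaussian random projection~\cite{JL1984}. Such projections are a standard means of bounding the approximate rank of a matrix~\cite{Lee2009} and of compressing quantum states and measurements~\cite{Stark2014,Gosset2018}, and Budzinskiy~\cite{Budzinskiy2024} applied them to the bonds of a general MPS. The difficulty in our setting is that one approximating function must have low rank across all cuts at once. We show that, for correlated data, this does not follow from good approximations at the individual cuts. We obtain it by projecting only the bra of the expectation value, at a single time.

Section~\ref{sec:prelim} fixes the notation, and Sec.~\ref{sec:main} states the main theorems. In Sec.~\ref{sec:hard} we construct the hard models and treat tree networks and narrow circuits. Section~\ref{sec:concl} concludes, and the upper bounds for MPS models are proved in Appendix~\ref{app:upper}.

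\section{\label{sec:prelim}Preliminaries of VQML and MPS models}

Following Ref.~\cite{Shin2024}, we compile all data dependence into $N$ Pauli-$Z$ rotations with angles $\phi_\alpha(\bm x)$, where the pre-processing functions $\phi_\alpha$ are arbitrary. Up to a global phase, the $\alpha$th rotation is $S_\alpha(\phi)=\mathrm{diag}(1,e^{i\phi})$ on some qubit. The model is $f_Q(\bm x)=F_Q(\bm\phi(\bm x))$, where
\begin{equation}\label{eq:model}
\begin{split}
F_Q(\bm\phi)&=\bra{\psi(\bm\phi)}O\ket{\psi(\bm\phi)},\\
\ket{\psi(\bm\phi)}&=W_NS_N(\phi_N)\cdots W_1S_1(\phi_1)W_0\ket{\mathbf 0}.
\end{split}
\end{equation}
The unitaries $W_\alpha$ contain the trainable parameters and are unrestricted. We normalize the observable by $\|O\|\le1$ throughout. The number of qubits $n$ is unrestricted except in Sec.~\ref{sec:narrow}, so purification brings data-independent noise and intermediate measurements into this form.

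An \emph{encoding layer} is a run of encoding gates on distinct qubits with no gates in between. A model is \emph{parallel} if it has one encoding layer, and otherwise it is a re-uploading model~\cite{Perez2020}.

A classical MPS (CMPS) model is $f_C(\bm x)=F_C(\bm\phi(\bm x))$, with
\begin{equation}\label{eq:cmps}
F_C(\bm\phi)=\mathbf C\cdot\bigotimes_{\alpha=1}^N
\begin{pmatrix}1\\ \cos\phi_\alpha\\ \sin\phi_\alpha\end{pmatrix}
\end{equation}
and a real MPS $\mathbf C$. Unless we say otherwise, the sites are ordered as the gates act, as they are in Ref.~\cite{Shin2024}. Let $\mathcal T_N$ be the complex span of the functions $e^{i\bm\omega\cdot\bm\phi}$ with $\bm\omega\in\{0,\pm1\}^N$. Its real-valued elements are exactly the functions~\eqref{eq:cmps}, and $F_Q$ is one of them.

For a data distribution $\mu$, the error is
\begin{equation}
\D=\int|f_Q(\bm x)-f_C(\bm x)|^2\,d\mu(\bm x).
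\end{equation}
It depends only on the induced distribution of the angles, which we also call $\mu$. Our lower bounds use finitely supported distributions. Each of these arises from a uniform $x\in[0,1]$ under piecewise constant pre-processing, so the bounds also apply to the uniform average used in Ref.~\cite{Shin2024}.

\begin{definition}[Optimal bond dimension]
We write $\chi(N,\epsilon)$ for the least $\chi$ such that every VQML model with $N$ encoding gates, under every $\mu$, has a CMPS model of bond dimension at most $\chi$ with $\D\le\epsilon$. Restricting to parallel models defines $\chi_{\parallel}(N,\epsilon)$.
\end{definition}

Both quantities are nonincreasing in $\epsilon$. They are nondecreasing in $N$, because one can append a gate with angle zero on an idle qubit.

We use two standard facts. For a set $A$ of sites, let $\rk_AF$ be the least number of terms in a decomposition $F=\sum_iu_i(\bm\phi_A)v_i(\bm\phi_{A^c})$, and write $\rk_j$ when $A=\{1,\dots,j\}$. This rank is subadditive, submultiplicative, and unchanged by complex conjugation. For $F\in\mathcal T_N$ it is the rank of an unfolding of the coefficient tensor, so
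\begin{equation}\label{eq:trivial}
\rk_AF\le3^{\min(|A|,N-|A|)}.
\end{equation}
The first fact is that a real $F\in\mathcal T_N$ is a CMPS model of bond dimension $\max_j\rk_jF$~\cite{Oseledets2011}. Likewise, it is represented by a network on any given tree, with each bond dimension equal to the rank across that bond~\cite{Grasedyck2010}.

The second fact concerns a distribution $\mu$ under which the two sides of a bond are independent. Expand functions in orthonormal bases on the two sides. Then $\D$ is the squared Frobenius distance between two coefficient matrices, and that of $F_C$ has rank at most the bond dimension $\chi$. Suppose that the matrix of $F_Q$ has a $K\times K$ submatrix that is diagonal, up to permutations, with entries of modulus $\lambda$. The Eckart--Young theorem, applied to this submatrix, gives
\begin{equation}\label{eq:EY}
\D\ge(K-\chi)\lambda^2.
\end{equation}

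\section{\label{sec:main}The bond dimension of VQML models}

\subsection{VQML models as compressed MPS models}

We begin with one encoding layer.

\begin{lemma}[Compression of parallel models]\label{lem:parallel}
For all $N\ge1$ and $0<\epsilon\le1$,
\begin{equation}
\chi_\parallel(N,\epsilon)\le4\cdot2^{N/2}/\epsilon.
\end{equation}
\end{lemma}

The proof of Lemma~\ref{lem:parallel} relies on the orthogonality of the Fourier components of the encoded state. Re-uploading destroys this orthogonality, and the general case needs a different argument.

\begin{theorem}[Compression of every VQML model]\label{thm:upper}
For all $N\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:upper}
\chi(N,\epsilon)\le4\left(\frac{2^N}{\epsilon}\right)^{\kappa}.
\end{equation}
Moreover, every VQML model has a CMPS model of bond dimension at most
\begin{equation}\label{eq:uniform}
4\left(16N\ln(9N)\,\frac{2^N}{\epsilon}\right)^{\kappa}
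\end{equation}
that satisfies $|F_Q(\bm\phi)-F_C(\bm\phi)|^2\le\epsilon$ for all $\bm\phi\in\mathbb R^N$.
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}. The coefficient MPS in the second statement serves all pre-processing functions and all data distributions simultaneously.

The mechanism is as follows. We stop the circuit after $k$ encoding gates and replace the bra by its projection onto a random vector. The output then becomes a product of two scalar functions. At a cut $j\le k$, the bra factor has rank at most $2^{k-j}$ and the ket factor has rank at most $2^j$, so their product has rank at most $2^k$ at every such cut. The later cuts are covered by Eq.~\eqref{eq:trivial}.

\subsection{Optimality of the bounds}

\begin{theorem}[The exponents are optimal]\label{thm:lower}
There is a constant $\gamma>0$ such that, for all sufficiently large $N$ and all $2^{-N/7}\le\epsilon\le1/8$,
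\begin{align}
\chi(N,\epsilon)&\ge\gamma\left(\frac{2^N}{\epsilon\log_2(1/\epsilon)}\right)^{\kappa},\label{eq:lower}\\
\chi_\parallel(N,\epsilon)&\ge\gamma\,2^{N/2}/\epsilon.\label{eq:lowerpar}
\end{align}
Models with two encoding layers suffice for Eq.~\eqref{eq:lower}.
\end{theorem}

For $\epsilon\ge1/768$ this is the case $\Delta=2$ of Proposition~\ref{prop:tree} below. For smaller $\epsilon$ it follows from Propositions~\ref{prop:eps} and~\ref{prop:par}. In particular, for fixed $\epsilon\le1/8$,
\begin{equation}
\chi(N,\epsilon)=\Theta(2^{\kappa N}),\qquad
\chi_\parallel(N,\epsilon)=\Theta(2^{N/2}).
\end{equation}
Spreading the same $N$ gates over two layers raises the worst-case exponent from $1/2$ to $\kappa$, and further layers do not raise it again.

\section{\label{sec:hard}VQML models that are hard to dequantize}

Our re-uploading models use the first layer to read a bit string and the second to produce a frequency selected by that string. The first layer has $b$ angles $\pi c_1,\dots,\pi c_b$, with $\bm c\in\{0,1\}^b$. Placing these gates between Hadamard gates prepares $\ket{\bm c}$, on which the rest of the circuit can be controlled.

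The second layer contains angles $y_1,\dots,y_m$ and $z$. Write a frequency $\bm\omega\in\{0,\pm1\}^m$ as $\bm\omega^+-\bm\omega^-$, where $\bm\omega^\pm$ are its positive and negative parts. Prepare the qubit of $z$ and those of $\bm y$ in the state
\begin{equation}\label{eq:cat}
\big(\ket{0,\bm\omega^-}+\ket{1,\bm\omega^+}\big)/\sqrt2.
\end{equation}
After the layer, the operator $\Sigma_{\bm\omega}=\ket{0,\bm\omega^-}\bra{1,\bm\omega^+}$ has expectation $\frac12e^{i(z+\bm\omega\cdot\bm y)}$. Thus $\Sigma_{\bm\omega}+\Sigma_{\bm\omega}^\dagger$ yields $\cos(z+\bm\omega\cdot\bm y)$. The same value is obtained by uncomputing the $\bm y$ register and measuring $X$ on the qubit of $z$.

\subsection{Arbitrary orderings and tree networks}

A \emph{tree model of degree} $\Delta$ is a tensor network on a tree in which each tensor has at most $\Delta$ bonds and carries at most one site. The tree, the placement of the sites, and the local feature maps may all be chosen after the quantum model is known. The case $\Delta=2$ is an MPS with an arbitrary ordering. Put
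\begin{equation}
\kappa_\Delta=\frac{\log3}{\log(3\cdot2^{\Delta-1})},
\end{equation}
so that $\kappa_2=\kappa$ and $\kappa_3=0.4421\ldots$

\begin{proposition}[Optimal bond dimension of tree models]\label{prop:tree}
Fix $\Delta\ge2$.

(i) For all large $N$, there are a polynomial-size VQML model with two encoding layers and a product distribution $\mu$ such that every tree model of degree $\Delta$ with $\D\le1/8$ has bond dimension $\Omega(2^{\kappa_\Delta N})$. The same holds for a parallel model with the bound $\Omega(2^{N/\Delta})$.

(ii) Every VQML model, under every $\mu$, has a tree model of degree $\Delta$ with $\D\le\epsilon$ and bond dimension $O(2^{\kappa_\Delta N}/\epsilon)$, for $0<\epsilon\le1$.
\end{proposition}

\begin{proof}
(i) Take $q=3$ for the two-layer model and $q=2$ for the parallel model. With $m=N-1-b$ and $M=2^b$, let $b$ be the largest integer such that
\begin{equation}\label{eq:bchoice}
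Mq^m\ge3(100M)^\Delta.
\end{equation}
Then $b=N\log q/\log(2^{\Delta-1}q)-O(1)$, so it suffices to prove a lower bound of $M/4$.

Let $\bm c$ be uniform, and let $y_1,\dots,y_m,z$ be independent and uniform on the $q$ multiples of $2\pi/q$ in $[0,2\pi)$. For a map $h:\{0,1\}^b\to\mathbb F_q^m$, consider
\begin{equation}\label{eq:hash}
F_Q=\cos\big(z+h(\bm c)\cdot\bm y\big).
\end{equation}
For $q=3$, identify $\mathbb F_3$ with $\{0,\pm1\}$ and use the circuit above. For $q=2$, a single layer reads all the angles, after which $F_Q=\pm1$ is computed reversibly. Either circuit has polynomial size if $h$ does.

To choose $h$, embed $\{0,1\}^b$ in $\mathbb F_q^m\cong\mathbb F_{q^m}$ by writing the integer $\bm c$ in base $q$. Let $h$ be a uniformly random polynomial of degree less than $2N$ over this field. Every such $h$ has a polynomial-size circuit, and any $2N$ of its values are independent and uniform.

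Let $A$ be a set consisting of $b_A$ of the $\bm c$ sites and $m_A$ of the $\bm y$ sites, and put $w(A)=2^{b_A}q^{m_A}$. Call $\bm c$ \emph{repeated on} $A$ if $(\bm c,h(\bm c))$ agrees on $A$ with $(\bm c',h(\bm c'))$ for some $\bm c'<\bm c$. Let $Y_A$ count the repeated strings. We bound $Y_A$ through a binomial moment, as in Ref.~\cite{Schmidt1995}.

Fix $\bm c_1<\dots<\bm c_N$. Each has at most $2^{b-b_A}$ possible partners $\bm c_i'<\bm c_i$. For a fixed choice of partners, reveal the at most $2N$ relevant values of $h$ in increasing order of the argument. Each required agreement then has conditional probability $q^{-m_A}$. If $w(A)\ge100M$, it follows that
\begin{equation}
\E\binom{Y_A}{N}\le\binom MN\left(\frac{M}{w(A)}\right)^N\le\left(\frac{eM}{100N}\right)^N.
\end{equation}
For large $N$ we have $M\ge16N$, and $Y_A\ge M/16$ then implies $\binom{Y_A}N\ge(M/16N)^N$. By Markov's inequality, this event has probability at most $(16e/100)^N<2^{-N}$. We may therefore fix $h$ so that $Y_A<M/16$ for all $A$ with $w(A)\ge100M$.

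Now take any tree model. Give a tensor the weight $\log2$ if it carries a $\bm c$ site, $\log q$ if it carries a $\bm y$ site, and zero otherwise. Remove a weighted centroid, that is, a tensor whose removal leaves each component with at most half of the total weight. There are at most $\Delta$ components, and the product of their values of $w$ is at least $Mq^m/3$. By Eq.~\eqref{eq:bchoice}, the $\bm c$ and $\bm y$ sites of some component form a set $A$ with
\begin{equation}
\begin{split}
w(A)&\ge(Mq^m/3)^{1/\Delta}\ge100M,\\
w(A^c)&\ge(Mq^m)^{1/2}\ge100M.
\end{split}
\end{equation}
Here $A^c$ consists of the other $\bm c$ and $\bm y$ sites. A single bond, of dimension $\chi$ say, separates $A$ from $A^c$.

Expand Eq.~\eqref{eq:hash} in normalized indicator functions of the $c_i$ and in characters of the other angles, and keep the coefficients of $e^{iz}$. Exactly $M$ of them are nonzero. They sit at the positions $(\bm c,h(\bm c))$ and have a common modulus $\lambda$, with $\lambda^2\ge1/(4M)$. Delete those for which $\bm c$ is repeated on $A$ or on $A^c$. This subtracts a matrix of rank at most $M/8$ and leaves at least $7M/8$ entries in distinct rows and columns. Subtracting the same matrix from the approximant and applying Eq.~\eqref{eq:EY}, we get
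\begin{equation}
\D\ge\frac{7M/8-(\chi+M/8)}{4M}.
\end{equation}
Hence $\D\le1/8$ forces $\chi\ge M/4$.

(ii) Let $k=\lceil\kappa_\Delta N\rceil$, and take the function $F_C$ of Lemma~\ref{lem:sketch} in Appendix~\ref{app:upper} with $L=\lceil1/\epsilon\rceil$. Join $\Delta$ paths at a central tensor that carries no site. Put the sites $1,\dots,k$ on the first path, starting from its free end, and divide the other sites evenly among the remaining paths. The ranks along the first path are at most $2^{k+1}L$. By Eq.~\eqref{eq:trivial}, all other ranks are at most $3^{\lceil(N-k)/(\Delta-1)\rceil}\le3\cdot2^{\kappa_\Delta N}$.
\end{proof}

In the two-layer model, one may add a trainable $Z$ rotation after every gate of the second layer. This changes only the phases of the $M$ coefficients. The lower bound then holds at every value of the trainable parameters, so it also applies when a fraction of them may be discarded, as in Definition~1 of Ref.~\cite{Shin2024}.

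\subsection{Dependence on the accuracy}

At higher accuracy, weak correlations across a cut also have to be reproduced. We create them with Bell pairs. Apply encoding gates with angles $t$ and $y$ to $(\ket{00}+\ket{11})/\sqrt2$. The unitary $V=(I+iX\otimes X)/\sqrt2$ then has expectation $\tau(t+y)$, where
\begin{equation}\label{eq:tau}
\tau(\phi)=\frac{1+i\cos\phi}{\sqrt2}.
\end{equation}
The Fourier coefficients of $\tau$ have modulus $1/\sqrt2$ at frequency $0$ and $1/(2\sqrt2)$ at frequencies $\pm1$. In this subsection, a \emph{uniform angle} is uniform on $\{0,\pi/2,\pi,3\pi/2\}$, which makes $1$ and $e^{\pm i\phi}$ orthonormal.

\begin{proposition}[Two-layer models at high accuracy]\label{prop:eps}
For large $N$ and $2^{-N/7}\le\epsilon\le1/768$, there are a model with two encoding layers and a product distribution for which $\D\le\epsilon$ requires
\begin{equation}
\chi\ge\frac1{24}\left(\frac{2^N}{3072\,\epsilon\log_2(1/\epsilon)}\right)^\kappa.
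\end{equation}
\end{proposition}

\begin{proof}
Put $\epsilon_r=2^{-r}/(384\sqrt r)$, and let $r\ge1$ be the largest integer with $\epsilon_r\ge\epsilon$. Then $r+1\le\log_2(1/\epsilon)\le N/7$. Define
\begin{equation}
\begin{gathered}
\beta=\binom{2r}r2^r,\qquad\Lambda=2^{N-1}\beta/4^r,\\
m=\lfloor\log_6\Lambda\rfloor,\qquad b=N-1-2r-m.
\end{gathered}
\end{equation}
We have $8^r/(2\sqrt r)\le\beta\le8^r$. Since $2^b\beta=\Lambda/2^m$,
\begin{equation}\label{eq:balance}
3^m\le2^b\beta<6\cdot3^m.
\end{equation}
Also $m=(N+r)/\log_26-O(\log N)$ and $r\le(N+r)/8$. For large $N$, it follows that $b>0$ and $r\le0.33\,m$.

The sites are, in order, $b$ uniform bits $\bm c$, then $2r$ uniform angles $\bm t$, then $m$ uniform angles $\bm y$, and a uniform angle $z$. All are independent, and $\bm t,\bm y,z$ form the second layer. For each $\bm c$, we shall choose a set $J_{\bm c}=\{j_1,\dots,j_{2r}\}\subseteq[m]$ and a frequency $\bm\omega_{\bm c}\in\{0,\pm1\}^m$ that vanishes on $J_{\bm c}$.

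Controlled on $\bm c$, prepare a Bell pair on the qubits of $t_i$ and $y_{j_i}$ for each $i$, and prepare the state~\eqref{eq:cat} for $\bm\omega_{\bm c}$ on the rest of the layer. After the layer, measure $\Sigma_{\bm\omega_{\bm c}}\otimes V^{\otimes2r}$ plus its adjoint. The first operator is a partial isometry whose initial and final spaces are orthogonal, so the observable has norm one. The output is
\begin{equation}\label{eq:epsmodel}
F_Q=\re\Big[e^{i(z+\bm\omega_{\bm c}\cdot\bm y)}\prod_{i=1}^{2r}\tau(t_i+y_{j_i})\Big].
\end{equation}

Consider the cut between $\bm t$ and $\bm y$. Keep the columns $e^{i(z+\bm\omega\cdot\bm y)}$. Keep the rows given by the normalized indicator function of $\bm c$ times $e^{i\bm\nu\cdot\bm t}$, where $\bm\nu\in\{0,\pm1\}^{2r}$ has exactly $r$ nonzero entries. Each such row has exactly one nonzero entry, of squared modulus
\begin{equation}
\lambda^2=2^{-b-4r-2}.
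\end{equation}
For fixed $\bm c$, these entries occupy the \emph{block} of all $\bm\omega$ that agree with $\bm\omega_{\bm c}$ outside $J_{\bm c}$ and have exactly $r$ nonzero entries inside it. A block has $\beta$ elements. If the blocks cover $K$ frequencies in total, choosing one row for each gives a $K\times K$ diagonal submatrix.

It remains to choose the blocks. Let $\Gamma\subseteq\{0,\pm1\}^m$ consist of the frequencies with at least $r$ zero and at least $r$ nonzero entries. Since $r\le0.33\,m$, the law of large numbers gives $|\Gamma|\ge3^m/2$ for large $N$. Draw $\bm\omega\in\Gamma$ uniformly, let $J$ consist of $r$ of its zero positions and $r$ of its nonzero positions chosen uniformly, and take the block with this $J$ that contains $\bm\omega$.

All elements of that block have the same number of nonzero entries as $\bm\omega$. The procedure is invariant under signed permutations of the coordinates, which act transitively on the frequencies with a given number of nonzero entries. Hence each element of $\Gamma$ lies in the random block with probability $\beta/|\Gamma|$. By Eq.~\eqref{eq:balance}, $2^b$ independent blocks cover it with probability at least $1-1/e$. Some choice of blocks therefore has $K\ge3^m/4$.

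If $\chi\le3^m/8$, then Eqs.~\eqref{eq:EY} and~\eqref{eq:balance} give
\begin{equation}
\D\ge\frac{3^m}{8}\,2^{-b-4r-2}>\frac{\beta}{192\cdot16^r}\ge\epsilon_r\ge\epsilon.
\end{equation}
Thus $\chi>3^m/8\ge\Lambda^\kappa/24$. Finally, $\epsilon>\epsilon_{r+1}$ yields
\begin{equation}
\Lambda\ge\frac{2^{N+r}}{4\sqrt r}\ge\frac{2^N}{3072\,\epsilon\,(r+1)},
\end{equation}
and $r+1\le\log_2(1/\epsilon)$ completes the proof.
\end{proof}

For parallel models, a correlated distribution removes the logarithm. We use the trace-norm method for approximate rank; see, for example, Ref.~\cite{Lee2009}.

\begin{proposition}[Parallel models at high accuracy]\label{prop:par}
Let $l=\lfloor(N-1)/2\rfloor$. For large $N$ and $2^{-N/7}\le\epsilon\le1/128$, we have $\chi_\parallel(N,\epsilon)\ge2^l/(32\epsilon)$.
\end{proposition}

\begin{proof}
Use $2l+1$ sites in the order $\bm t,\bm y,z$, with a Bell pair for each $(t_i,y_i)$ and the qubit of $z$ in $\ket+$. As in Eq.~\eqref{eq:epsmodel}, we obtain the parallel model
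\begin{equation}
F_Q=\re[e^{iz}\Phi],\qquad\Phi=\prod_{i=1}^l\tau(t_i+y_i).
\end{equation}
Let $\mu_0$ make all angles independent and uniform. Let $\mu_1$ be $\mu_0$ conditioned on $\bm t+\bm y\in\{0,\pi\}^l$ modulo $2\pi$, and take $\mu=(\mu_0+\mu_1)/2$.

Suppose that $F_C$ has bond dimension $\chi$ and $\D\le\epsilon$. Put $\Psi=2\,\E_z[e^{-iz}F_C]$. The same operation turns $F_Q$ into $\Phi$, so $\E|\Psi-\Phi|^2\le8\epsilon$ under both $\mu_0$ and $\mu_1$. Write $\Psi=\sum\widehat\Psi_{\bm\nu\bm\omega}e^{i(\bm\nu\cdot\bm t+\bm\omega\cdot\bm y)}$, and define $\widehat\Phi$ likewise. The matrix $\widehat\Psi$ has rank at most $\chi$.

Under $\mu_1$, the vectors $\bm t$ and $\bm t+\bm y$ are independent, and $|\Phi|=1$. By Eq.~\eqref{eq:tau}, the mean of $\overline\Phi\,e^{i(\bm\nu\cdot\bm t+\bm\omega\cdot\bm y)}$ is zero for $\bm\nu\ne\bm\omega$ and has modulus $2^{-l/2}$ for $\bm\nu=\bm\omega$. In terms of the trace norm, this gives
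\begin{equation}\label{eq:trlow}
2^{-l/2}\|\widehat\Psi\|_1\ge\big|\E_{\mu_1}[\overline\Phi\Psi]\big|\ge1-\sqrt{8\epsilon}\ge\tfrac34.
\end{equation}
Let $\|\cdot\|_{(\chi)}$ be the Ky Fan norm, the sum of the $\chi$ largest singular values. The error bound under $\mu_0$ gives
\begin{equation}\label{eq:trup}
\|\widehat\Psi\|_1=\|\widehat\Psi\|_{(\chi)}\le\|\widehat\Phi\|_{(\chi)}+\sqrt{8\epsilon\chi}.
\end{equation}

The matrix $\widehat\Phi$ is diagonal with entries of modulus $2^{l/2}p(\bm\nu)$, where $p$ is the $l$-fold product of the distribution $(\frac14,\frac12,\frac14)$. Its entropy is $1.5\,l$ bits, so for large $l$ every set of at most $2^{1.4l}$ strings has probability at most $1/4$. If $\chi\le2^{1.4l}$, then Eqs.~\eqref{eq:trlow} and~\eqref{eq:trup} imply $\sqrt{8\epsilon\chi}\ge2^{l/2}/2$, as claimed. Otherwise $\chi>2^{1.4l}\ge2^l/\epsilon$ for large $N$.
\end{proof}

The matrix $\widehat\Phi$ has full rank, so for odd $N$ this model needs the maximal bond dimension $3^{\lfloor N/2\rfloor}$ when $\epsilon=0$. Some error is thus necessary in Theorem~\ref{thm:upper}.

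It is also not enough that $F_Q$ be a bounded element of $\mathcal T_N$. For $N=2l+1$, consider $\sum_{\bm\nu}\pm\cos(z+\bm\nu\cdot(\bm t+\bm y))$ with independent random signs, summed over $\{0,\pm1\}^l$. Hoeffding's inequality and Eq.~\eqref{eq:grid} below show that, for some signs, its supremum is $O(\sqrt{3^lN\log N})$. Rescale it to have supremum one. By Eq.~\eqref{eq:EY}, bond dimension $3^l/2$ then leaves an error $\Omega(1/(N\log N))$ under $\mu_0$. At that accuracy, every VQML model needs only $2^{\kappa N}\mathrm{poly}(N)$.

\subsection{\label{sec:narrow}Narrow and deep circuits}

An $n$-qubit model is exactly a CMPS model of bond dimension at most $4^n$, since the bond can carry the density matrix. Unlike $3^{N/2}$, this bound cannot be improved by more than a constant factor, even though each cut on its own admits a quadratic saving.

\begin{proposition}[Single cuts do not determine the bond dimension]\label{prop:narrow}
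(i) For every $n$-qubit model, every $\mu$, and every cut $k$, some real $F\in\mathcal T_N$ has $\D\le\epsilon$ and $\rk_kF\le2^{n+1}\lceil1/\epsilon\rceil$.

(ii) For every $n\ge1$, there are an $n$-qubit model with $\mathrm{poly}(n)$ gates and a distribution $\mu$ such that every CMPS model with $\D\le1/8$ has $\chi\ge(4^n-1)/2$.
\end{proposition}

\begin{proof}
Part (i) is contained in Lemma~\ref{lem:sketch}. For (ii), recall that every Clifford unitary is a product of $O(n^2)$ Hadamard, phase, and controlled-$Z$ gates~\cite{Aaronson2004}. Each such gate can be switched on or off by the angles of $O(1)$ encoding gates. A fixed circuit of polynomial size can therefore implement any Clifford unitary $C$, and we fix one angle setting for each $C$.

Concatenate $s=n+5$ such circuits and measure $Z_1$. Let $\mu_0$ make $C_1,\dots,C_s$ independent and uniform. Then $F_Q\in\{0,\pm1\}$, and it is nonzero with probability $p=(2^n-1)/(4^n-1)=1/(2^n+1)$. Let $\mu_1$ be $\mu_0$ conditioned on $F_Q\ne0$, and take $\mu=(\mu_0+\mu_1)/2$.

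Let $R(C)$ be the matrix of conjugation by $C$ on the $D=4^n-1$ nonidentity Pauli strings. A matrix that commutes with $R(P)$ for all Pauli strings $P$ is diagonal. If it commutes with every $R(C)$, it is scalar, because the Clifford group permutes the strings transitively. Thus $R$ is irreducible over $\mathbb C$, and by Schur orthogonality its entries are orthogonal functions of equal norm.

With $v_P=\bra{\mathbf0}P\ket{\mathbf0}$, we have
\begin{equation}
F_Q=\sum_{P_1,\dots,P_{s-1}}R(C_s)_{Z_1P_{s-1}}\cdots R(C_2)_{P_2P_1}\,[R(C_1)v]_{P_1}.
\end{equation}
Regard $F_Q$ as a matrix between the $C_j$ with odd $j$ and those with even $j$, in orthonormal bases for $\mu_0$. Each $P_j$ occurs in one odd and one even factor. On either side, the products belonging to distinct tuples $(P_1,\dots,P_{s-1})$ are therefore orthogonal and of equal norm. Hence all nonzero singular values of $F_Q$ equal $\sqrt{p/D^{s-1}}$. For the same partition, a CMPS model has rank at most $\chi^{s-1}$.

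If $\D\le1/8$, the root mean squared error is at most $1/2$ under both $\mu_0$ and $\mu_1$. The first bound gives $\|F_C\|_{L^2(\mu_0)}\le3/2$, and the second gives $\E_{\mu_0}[F_QF_C]\ge p/2$. Duality between the operator norm and the trace norm now yields
\begin{equation}
\frac p2\le\sqrt{\frac p{D^{s-1}}}\cdot\frac32\sqrt{\chi^{s-1}}.
\end{equation}
Therefore $(\chi/D)^{n+4}\ge p/9\ge2^{-(n+4)}$.
\end{proof}

\section{\label{sec:concl}Conclusions and Discussions}

We have given the representation of VQML models as MPS models a sharp quantitative form. At any fixed accuracy $\epsilon\le1/8$, the worst-case bond dimension is $\Theta(2^{N\log_63})$. This is exponentially smaller than the bond dimension of the exact representation, and polynomial-size circuits attain it. The optimal value is $\Theta(2^{N/2})$ for one encoding layer, $\Theta(2^{\kappa_\Delta N})$ for trees of degree $\Delta$, and $\Theta(4^n)$ for deep circuits on $n$ qubits with the sites in circuit order.

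Two consequences bear on the discussion in Ref.~\cite{Shin2024}. The numerical study there, which used a hardware-efficient ansatz, found parallel models harder to dequantize than narrower re-uploading models with the same number of encoding gates. In the worst case the order is reversed. That work also estimates the necessary bond dimension from the entanglement of the coefficient tensor, one cut at a time. For orthonormal features, truncation errors at different cuts do add up in a controlled way~\cite{Verstraete2006}. Proposition~\ref{prop:narrow} shows that, for correlated angles, approximability at every cut can underestimate the bond dimension by an exponential factor.

Our upper bounds are existence statements. They are exponential, as Theorem~\ref{thm:lower} shows they must be, and they do not replace the polynomial bounds known for restricted circuits~\cite{Masot2025,Angrisani2024}. Two gaps remain. Equations~\eqref{eq:upper} and~\eqref{eq:lower} differ by a factor of order $(\log_2(1/\epsilon))^{\kappa}$, and we have not determined how $\chi(N,\epsilon)$ approaches its exact value when $\epsilon<2^{-N/7}$.

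\appendix

\section{\label{app:upper}VQML models are compressed MPS models}

\subsection{Parallel case}

\begin{proof}[Proof of Lemma~\ref{lem:parallel}]
Decompose the state before the encoding layer as $\sum_{\bm a}\ket{\psi_{\bm a}}$, according to the value $\bm a\in\{0,1\}^N$ of the encoded qubits. These vectors are orthogonal, and $p_{\bm a}=\|\psi_{\bm a}\|^2$ is a probability distribution. With $O'=W_N^\dagger OW_N$,
\begin{equation}
F_Q=\bra uO'\ket u,\qquad\ket u=\sum_{\bm a}e^{i\bm a\cdot\bm\phi}\ket{\psi_{\bm a}}.
\end{equation}
We use the importance-sampling estimator familiar from classical simulation~\cite{VanDenNest2011}, regarded here as a function of all the angles. For $p_{\bm a}>0$, put
\begin{equation}
X_{\bm a}(\bm\phi)=p_{\bm a}^{-1}e^{-i\bm a\cdot\bm\phi}\bra{\psi_{\bm a}}O'\ket u.
\end{equation}
Then $\sum_{\bm a}p_{\bm a}X_{\bm a}=F_Q$. Bessel's inequality gives $\sum_{\bm a}p_{\bm a}|X_{\bm a}|^2\le\|O'u\|^2\le1$ at every $\bm\phi$.

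The function $X_{\bm a}$ lies in $\mathcal T_N$ and contains only two frequencies in each angle. Hence $\rk_jX_{\bm a}\le2^{\min(j,N-j)}\le2^{N/2}$. Let $F_C$ be the average of $\re X_{\bm a}$ over $L=\lceil1/\epsilon\rceil$ independent samples from $p$. The expected value of $\D$ is at most $1/L$, so some outcome has $\D\le\epsilon$. Its ranks are at most $2L\cdot2^{N/2}\le4\cdot2^{N/2}/\epsilon$.
\end{proof}

\subsection{General case}

We first record a discretization bound. Let $\mathcal G$ be the grid with $4N$ equally spaced values of each angle. For real $F\in\mathcal T_N$,
\begin{equation}\label{eq:grid}
\sup_{\bm\phi}|F(\bm\phi)|\le2\max_{\bm\phi\in\mathcal G}|F(\bm\phi)|.
\end{equation}
Indeed, as a function of one angle, $F$ has the form $a_0+a_1\cos(\phi-\phi_0)$, with supremum modulus $|a_0|+|a_1|$. At some grid value its modulus is at least $|a_0|+|a_1|\cos(\pi/4N)$. Moving the angles onto the grid one at a time thus retains a fraction $\cos^N(\pi/4N)\ge1-\pi^2/(32N)\ge1/2$ of the supremum.

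\begin{lemma}[One projection controls all earlier cuts]\label{lem:sketch}
Fix an $n$-qubit model~\eqref{eq:model} and integers $0\le k\le N$ and $L\ge1$. There is a random real function $F_C\in\mathcal T_N$ with the following properties.

(a) Every outcome satisfies $\rk_jF_C\le2^{k+1}L$ for all $j\le k$, and also $\rk_kF_C\le2^{n+1}L$.

(b) At every $\bm\phi$, $\E|F_C-F_Q|^2\le1/L$. In particular, for every $\mu$, some outcome has $\D\le1/L$.

(c) At every $\bm\phi$ and for $0<\eta\le1$,
\begin{equation}
\mathbb P\big(|F_C-F_Q|\ge\eta\big)\le2e^{-L\eta^2/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ket u=W_kS_k\cdots W_1S_1W_0\ket{\mathbf0}$, and let $O'$ be the observable evolved back through the rest of the circuit. Then $F_Q=\bra uO'\ket u$ and
\begin{equation}
\ket u=\sum_{\bm a\in\{0,1\}^k}e^{i\bm a\cdot\bm\phi_{\le k}}\ket{u_{\bm a}}
\end{equation}
for fixed vectors $\ket{u_{\bm a}}$, which need not be orthogonal. The operator $O'$ has norm at most one and depends only on $\bm\phi_{>k}$, with frequencies $0,\pm1$ in each of these angles.

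Let $\ket g$ be a standard complex Gaussian vector, so that $\E\ket g\bra g=I$. Define
\begin{equation}\label{eq:sketch}
X_g(\bm\phi)=\re\big[\langle u|g\rangle\,\bra gO'\ket u\big],
\end{equation}
and let $F_C$ be the average of $L$ independent copies of $X_g$.

(a) The two factors in Eq.~\eqref{eq:sketch} are
\begin{align}
\langle u|g\rangle&=\sum_{\bm a}e^{-i\bm a\cdot\bm\phi_{\le k}}\langle u_{\bm a}|g\rangle,\label{eq:bra}\\
\bra gO'\ket u&=\sum_{\bm a}e^{i\bm a\cdot\bm\phi_{\le k}}\bra gO'(\bm\phi_{>k})\ket{u_{\bm a}}.\label{eq:ket}
\end{align}
Their product has frequencies $0,\pm1$ in every angle, so $X_g\in\mathcal T_N$. Fix $j\le k$. Grouping the terms of Eq.~\eqref{eq:bra} by $(a_{j+1},\dots,a_k)$ shows that its rank at cut $j$ is at most $2^{k-j}$. Grouping the terms of Eq.~\eqref{eq:ket} by $(a_1,\dots,a_j)$ shows that its rank is at most $2^j$. The product thus has rank at most $2^k$.

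At $j=k$, the first factor has rank at most one. The second has rank at most $2^n$, as one sees by inserting a basis between $O'$ and $\ket u$. Taking the real part and averaging multiplies each of these bounds by at most $2L$.

(b) Fix $\bm\phi$ and put $\ket v=O'\ket u$. Then $X_g=\bra gB\ket g$, where
\begin{equation}
B=\tfrac12\big(\ket v\bra u+\ket u\bra v\big).
\end{equation}
This Hermitian operator has rank at most two, trace $F_Q$, and trace norm at most one. By unitary invariance of $\ket g$, the variable $X_g$ is distributed as $\lambda_1\xi_1+\lambda_2\xi_2$. Here $\xi_1,\xi_2$ are independent exponential variables of mean one, $\lambda_1+\lambda_2=F_Q$, and $|\lambda_1|+|\lambda_2|\le1$. Hence $X_g$ has mean $F_Q$ and variance $\lambda_1^2+\lambda_2^2\le1$. Averaging gives the pointwise bound, and integrating it against $\mu$ gives the second claim.

(c) For $|\sigma|\le1/2$, we have $\ln\E e^{\sigma(\xi_i-1)}=-\sigma-\ln(1-\sigma)\le\sigma^2$. It follows that $\E e^{\sigma(X_g-F_Q)}\le e^{\sigma^2}$ in the same range. The Chernoff bound with $\sigma=\pm\eta/2$ proves the claim.
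\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $L\ge1$, put $\Lambda=2^NL$ and $s=\lceil\log_6\Lambda\rceil$. Since $\log_62=1-\kappa$,
\begin{equation}
3^{s-1}\le\Lambda^\kappa,\qquad2^{-s}\Lambda\le\Lambda^\kappa.
\end{equation}
If $s>N$, take $F_C=F_Q$, whose ranks are at most $\Lambda^\kappa$ by Eq.~\eqref{eq:trivial}. Otherwise, apply Lemma~\ref{lem:sketch} with $k=N-s$. At the cuts $j\le k$, the rank is at most $2^{k+1}L=2^{1-s}\Lambda\le2\Lambda^\kappa$. At the cuts $j>k$, Eq.~\eqref{eq:trivial} bounds it by $3^{N-j}\le3^{s-1}$. In either case, every outcome is a CMPS model with
\begin{equation}\label{eq:final}
\chi\le2(2^NL)^\kappa.
\end{equation}

For the mean squared error, take $L=\lceil1/\epsilon\rceil\le2/\epsilon$. Lemma~\ref{lem:sketch}(b) and Eq.~\eqref{eq:final} give Eq.~\eqref{eq:upper}.

For the uniform statement, take $L=\lceil16N\ln(9N)/\epsilon\rceil$ and $\eta=\sqrt\epsilon/2$. By Lemma~\ref{lem:sketch}(c), the probability that the error reaches $\eta$ somewhere on $\mathcal G$ is at most
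\begin{equation}
2(4N)^Ne^{-L\epsilon/16}\le2(4/9)^N<1.
\end{equation}
For an outcome where it does not, Eq.~\eqref{eq:grid} gives $|F_C-F_Q|\le\sqrt\epsilon$ everywhere, and Eq.~\eqref{eq:final} gives the bound~\eqref{eq:uniform}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Schuld2021} M.~Schuld, R.~Sweke, and J.~J.~Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A \textbf{103}, 032430 (2021).

\bibitem{Schreiber2023} F.~J.~Schreiber, J.~Eisert, and J.~J.~Meyer, Classical surrogates for quantum learning models, Phys. Rev. Lett. \textbf{131}, 100803 (2023).

\bibitem{Shin2024} S.~Shin, Y.~S.~Teo, and H.~Jeong, Dequantizing quantum machine learning models using tensor networks, arXiv:2307.06937.

\bibitem{Stoudenmire2016} E.~M.~Stoudenmire and D.~J.~Schwab, Supervised learning with tensor networks, in \emph{Advances in Neural Information Processing Systems} \textbf{29} (2016).

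\bibitem{Shin2026} S.~Shin, R.~Sweke, and H.~Jeong, Quantum kernels through the lens of entangled tensor kernels, arXiv:2503.20683.

\bibitem{Sweke2025} R.~Sweke, S.~Shin, and E.~Gil-Fuster, Kernel-based dequantization of variational QML without random Fourier features, arXiv:2503.23931.

\bibitem{Masot2025} S.~Masot-Llima, E.~Gil-Fuster, C.~Bravo-Prieto, J.~Eisert, and T.~Guaita, Prospects for quantum advantage in machine learning from the representability of functions, arXiv:2512.15661.

\bibitem{Nair2026} S.~R.~Nair and C.~Ferrie, Local tensor-train surrogates for quantum learning models, arXiv:2604.25631.

\bibitem{Angrisani2024} A.~Angrisani, A.~Schmidhuber, M.~S.~Rudolph, M.~Cerezo, Z.~Holmes, and H.-Y.~Huang, Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.

\bibitem{JL1984} W.~B.~Johnson and J.~Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. \textbf{26}, 189 (1984).

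\bibitem{Lee2009} T.~Lee and A.~Shraibman, An approximation algorithm for approximation rank, in \emph{Proceedings of the 24th IEEE Conference on Computational Complexity} (2009).

\bibitem{Stark2014} C.~J.~Stark and A.~W.~Harrow, Compressibility of positive semidefinite factorizations and quantum models, arXiv:1412.7437.

\bibitem{Gosset2018} D.~Gosset and J.~Smolin, A compressed classical description of quantum states, arXiv:1801.05721.

\bibitem{Budzinskiy2024} S.~Budzinskiy, Entrywise tensor-train approximation of large tensors via random embeddings, arXiv:2403.11768.

\bibitem{Perez2020} A.~P\'erez-Salinas, A.~Cervera-Lierta, E.~Gil-Fuster, and J.~I.~Latorre, Data re-uploading for a universal quantum classifier, Quantum \textbf{4}, 226 (2020).

\bibitem{Oseledets2011} I.~V.~Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. \textbf{33}, 2295 (2011).

\bibitem{Grasedyck2010} L.~Grasedyck, Hierarchical singular value decomposition of tensors, SIAM J. Matrix Anal. Appl. \textbf{31}, 2029 (2010).

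\bibitem{Schmidt1995} J.~P.~Schmidt, A.~Siegel, and A.~Srinivasan, Chernoff--Hoeffding bounds for applications with limited independence, SIAM J. Discrete Math. \textbf{8}, 223 (1995).

\bibitem{Aaronson2004} S.~Aaronson and D.~Gottesman, Improved simulation of stabilizer circuits, Phys. Rev. A \textbf{70}, 052328 (2004).

\bibitem{Verstraete2006} F.~Verstraete and J.~I.~Cirac, Matrix product states represent ground states faithfully, Phys. Rev. B \textbf{73}, 094423 (2006).

\bibitem{VanDenNest2011} M.~Van den Nest, Simulating quantum computers with probabilistic methods, Quantum Inf. Comput. \textbf{11}, 784 (2011).

\end{thebibliography}

\end{document}
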